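# Identification of longitudinal treatment effects using difference-in-differences and repeated cross-sections

Claude

*Autonomous unpublished manuscript*

## Abstract

Difference-in-differences is routinely applied to repeated cross-sections, because a change in means can be estimated without following anyone over time. Recent longitudinal methods condition parallel trends on the history of time-varying covariates, and it has been suggested that they extend to such data. We determine what cross-sections identify about the intervention-specific mean under this assumption. When the covariates are continuous at the first two time points, the identified set is exactly the one obtained by allowing arbitrary unmeasured confounding of trends, subject to the same limits on the propensity score. For any number of waves, this set is an interval given by a linear program. With two waves it has a closed form, and arbitrarily small variation of a covariate over time can produce the whole interval. Without numerical limits on the propensity score, parallel trends has no identifying power under mild support conditions. We extend the equivalence to rotating panels, characterize the survey designs that restore point identification, and give machine learning-based confidence intervals whose coverage does not require consistent learners.

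## 1 Introduction

Difference-in-differences (DID) does not ordinarily require panel data. When parallel trends is conditional on time-invariant covariates, each conditional trend is a difference of two regressions, and these can be fit in different samples (Abadie, 2005; Sant'Anna and Zhao, 2020; Callaway and Sant'Anna, 2021). This allows policies to be evaluated with large surveys that interview new respondents every year.

More recent methods, developed for panel data, condition parallel trends on the history of time-varying covariates (Shahn et al., 2022; Renson et al., 2023; Caetano and Callaway, 2024; Dukes et al., 2026). Illenberger, Díaz and Renson (2024) give efficient estimators of the intervention-specific mean in this setting, and remark that their results could be extended to repeated cross-sections. However, they also point out that their estimators regress outcomes on covariates measured later. No cross-section contains such a pair. This raises the question of how much of the identifying power of parallel trends survives when every required covariate is measured, but on different people at different times.

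Existing work on DID with cross-sections does not answer this question. Methods for changing covariate distributions compare cells with the same current covariate value or use linear outcome models (Hong, 2013; Sant'Anna and Xu, 2023; Karim and Webb, 2024). These are different assumptions from parallel trends given a history. The closest partial identification results are those of Cross and Manski (2002) and Fan, Sherman and Shum (2014), where the outcome and covariates come from separate samples. There, all covariates are observed together, so the propensity score is known. In our problem the propensity score itself depends on the unobserved links between waves. To our knowledge, the resulting identified set has not been characterized, even for two periods.

We show that the answer is a sensitivity analysis for unmeasured confounding, even though no confounder is unmeasured. The sensitivity model bounds the propensity score, as in Tan (2006), Masten and Poirier (2018) and, for time-varying treatments, Bonvini et al. (2022). Our two-wave formula combines two tail-mean bounds of the kind derived by Dorn and Guo (2023) and Dorn, Guo and Kallus (2021). Our inferential method adapts the dual approach of Ji, Lei and Spector (2023). The main new step is to show that any unmeasured confounder can be reproduced exactly by the dependence between the first two covariate measurements, without changing any wave.

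The paper proceeds as follows. Section 2 gives the identification results and estimators, Section 3 works through a numerical example, and Section 4 discusses implications and limitations. Proofs are in the appendices.

## 2 Methods

### 2.1 Data

Consider a fixed population at times $j=0,\dots,t$, with $t\ge1$. At time $j$ a unit has a covariate vector $W_j$, a discrete treatment $A_j$, and an integrable outcome $Y_j$, in that order. Overbars denote histories, and $\Delta Y_j=Y_j-Y_{j-1}$. Covariates may be affected by earlier treatment. We do not include lagged outcomes among them.

Everyone begins on a regime of interest $\bar a^*$. Let $D$ be the first time $k\ge 1$ at which $A_k\ne a_k^*$, with $D=t+1$ if there is none. We call units with $D=t+1$ *stayers*. We take $D$ to be the recorded treatment information. Under staggered adoption it determines the whole trajectory.

A *panel* is a joint law of $(D,\bar W_t,\bar Y_t)$. Wave $j$ of the survey is a random sample from $P_j$, the law of $(D,W_j,Y_j)$. A panel is *compatible* if it has the marginals $P_0,\dots,P_t$. Nothing is assumed about dependence across times.

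### 2.2 Target causal effects

Write $Y_j^*=Y_j(\bar a^*)$ for the integrable potential outcome under the regime. The target is the intervention-specific mean $\mu_t=\mathbb E[Y_t^*]$. Since $\mathbb E[Y_t]$ and $P(D\le t)$ are identified, our results translate directly to $\mathbb E[Y_t-Y_t^*]$ and $\mathbb E[Y_t-Y_t^*\mid D\le t]$. Unless stated otherwise, the range of the unobserved potential outcomes is unrestricted.

### 2.3 Identification

Let $\pi_k=P(D>k\mid \bar W_k,D\ge k)$ and $\pi=(\pi_1,\dots,\pi_t)$. We use the following assumptions.

**Assumption 1 (Consistency).** $Y_j=Y_j^*$ whenever $D>j$.

**Assumption 2 (Parallel trends).** For $1\le k\le s\le t$,
$$\mathbb E[\Delta Y_s^*\mid \bar W_k,D\ge k]=\mathbb E[\Delta Y_s^*\mid \bar W_k,D>k].$$

**Assumption 3 (Overlap).** For specified limits $0<l_k<h_k\le1$, we have $l_k\le\pi_k\le h_k$ almost surely on $\{D\ge k\}$, $k=1,\dots,t$.

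Assumption 2 is that of Renson et al. (2023). It includes the case $k=s$, which Illenberger et al. (2024) use in their derivation but omit from their displayed range. Assumption 3 is a quantitative form of positivity. We suppose throughout that some compatible panel satisfies it.

For $u\in(0,1]^t$, let $g_k(u)=u_1\cdots u_k$, with $g_0=1$, and
$$\omega_j(u,d)=\frac{I(d>j)}{g_j(u)}-\frac{I(d>j+1)}{g_{j+1}(u)},$$
omitting the second term when $j=t$. Under Assumptions 1–3, $\mu_t$ equals the parallel trends g-formula of Renson et al. (2023), which in weighted form is
$$\psi_t=\mathbb E[Y_0]+\sum_{k=1}^t\mathbb E\left[\frac{I(D>k)}{g_k(\pi)}\Delta Y_k\right]=\sum_{j=0}^t\mathbb E[\omega_j(\pi,D)Y_j].\tag{1}$$
Conversely, every panel satisfying Assumption 3 admits potential outcomes satisfying Assumptions 1 and 2 (Appendix B). The identified set for $\mu_t$ is therefore
$$\mathcal I=\{\psi_t:\text{ the panel is compatible and satisfies Assumption 3}\}.$$

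For comparison, let $\mathcal I^+$ be the identified set when Assumptions 2 and 3 hold only after each $W_k$ is enlarged to $(W_k,V_k)$, for arbitrary unmeasured vectors $V_k$. This is a much weaker model. For example, $V_0$ may contain all of the counterfactual trends $\Delta Y_s^*$. Assumption 2 is then a tautology, and only the overlap limits remain.

To describe these sets we introduce $N=2^t$ *types*, $\mathcal U=\prod_{k=1}^t\{l_k,h_k\}$. A unit of type $u$ stays on the regime at time $k$ with probability $u_k$, so its discontinuation time has distribution
$$f_u(d)=g_{d-1}(u)(1-u_d)\quad(d\le t),\qquad f_u(t+1)=g_t(u).$$
An *allocation* $q$ assigns a type $U$ to each respondent in wave $j$ with probability $q_j(u\mid D,W_j,Y_j)$. Let $P_j^q$ be the resulting law of $(U,D,W_j,Y_j)$. The allocation is *feasible* if there are a distribution $p$ on $\mathcal U$ and probability measures $m_{j,u}$ such that
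$$P_j^q(U=u,D=d,W_j\in B)=p(u)f_u(d)\,m_{j,u}(B)\tag{2}$$
for all $j$, $u$, Borel sets $B$, and $d\ge\max(j,1)$. Its value is
$$v(q)=\sum_{j=0}^t\mathbb E_j^q[\omega_j(U,D)Y_j].$$
Let $\psi^-$ and $\psi^+$ be the infimum and supremum of $v$ over feasible allocations. Treating $p(u)m_{j,u}$ as a single unknown, both are values of linear programs. Only $p$ links the waves.

**Theorem 1.** *For any $t\ge1$:*

*(a) $\mathcal I\subseteq\mathcal I^+=[\psi^-,\psi^+]$.*

*(b) If the laws of $W_0$ and $W_1$ have no atoms, then $\mathcal I=\mathcal I^+$.*

*(c) Suppose no atom of $W_0$ or $W_1$ has mass above $\alpha$, and $|Y_j|\le b$ for all $j$. With $\epsilon=l_1\cdots l_t$, every point of $\mathcal I^+$ is within $4b\,t(t+1)8^t\epsilon^{-2}\alpha$ of $\mathcal I$.*

Part (b) says that assuming parallel trends given the measured history excludes no value of $\mu_t$ that is allowed under unmeasured confounding. One continuous component of the covariate at times 0 and 1 is enough, however many waves follow. Part (c) shows that the same holds approximately for discrete covariates with many cells. The proof rests on the following lemma.

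**Lemma 1.** *Let $\lambda_1,\dots,\lambda_N$ and $\nu_1,\dots,\nu_N$ be probability measures on Euclidean spaces, all of whose atoms have mass less than $1/(2N^2)$. Then there are couplings $\gamma_i$ of $(\lambda_i,\nu_i)$ and a function $\kappa$, constant on the cells of a finite product partition, such that $\gamma_i(\kappa=i)=1$ for every $i$.*

Thus, whatever the type-specific distributions of $W_0$ and $W_1$, the pair can be coupled so that it reveals the type. The unmeasured variable then becomes a function of the measured history. The idea is that of the one-time pad (Shannon, 1949). A related result for densities, replacing a function with values in $[0,1]$ by an indicator with the same marginals, is due to Gutmann et al. (1991). Lemma 1 allows atoms and is exact.

With two waves the linear programs can be solved. Write $l=l_1$ and $h=h_1$, and for $j=0,1$ define
$$e_j=P(D=2\mid W_j),\qquad Q_j=\mathbb E[Y_j\mid W_j,D=2],\qquad s_j=\frac{l(h-e_j)}{e_j(h-l)}.$$
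Let $T_j^+$ and $T_j^-$ be the means of the upper and lower $s_j$-fractions of the law of $Y_j$ given $(W_j,D=2)$, splitting ties at random. Set $T_j^\pm=Q_j$ where $s_j=0$. Adjusting each wave for its own covariates gives
$$\psi^{\rm cs}=\mathbb E[Y_0]+\mathbb E[Q_1]-\mathbb E[Q_0].$$

**Theorem 2.** *Let $t=1$ and $l<P(D=2)<h$.*

*(a) The endpoints are*
$$\psi^\pm=\psi^{\rm cs}+\mathbb E\left[\left(1-\frac{e_1}{h}\right)(T_1^\pm-Q_1)\right]+\mathbb E\left[\left(1-\frac{e_0}{h}\right)(Q_0-T_0^\mp)\right].$$

*(b) For $j=0,1$, reweight the law of $W_j$ by $h-e_j$ and by $e_j-l$, and normalize. If all atoms of these four laws have mass less than $1/8$, then $\mathcal I=[\psi^-,\psi^+]$.*

*(c) Suppose $(D,W_0)$ and $(D,W_1)$ have the same law and $W_0$ has no atoms. For every $\varepsilon>0$, the identified set remains $[\psi^-,\psi^+]$ under the added assumption that $\|W_1-W_0\|\le\varepsilon$ almost surely.*

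By (b), a covariate with nine equally likely categories, balanced between the groups, already gives the full interval. Part (c) shows that the classical result for time-invariant covariates is discontinuous. If $W_1=W_0$ exactly, then $\mu_1=\psi^{\rm cs}$. Knowing only that the two are arbitrarily close gives no information at all, and checks for compositional change cannot detect the difference.

With panel data, the overlap limits need only exist. The next result shows what happens when they are left unspecified with cross-sections.

**Theorem 3.** *Require Assumption 3 only for some unspecified limits. Suppose $W_0$ and $W_1$ have no atoms and $P(D\le t)>0$.*

*(a) If the law of $Y_t$ given $(W_t,D=t+1)$ is almost surely unbounded above and below, the identified set for $\mu_t$ is $\mathbb R$.*

*(b) Suppose outcomes and potential outcomes are binary, and $c\le P(Y_j=1\mid W_j,D=t+1)\le1-c$ for all $j$ and some $c>0$. Then the identified set is*
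$$\big[P(Y_t=1,D=t+1),\ P(Y_t=1,D=t+1)+P(D\le t)\big].$$

These are the worst-case bounds of Manski (1990), which use consistency alone.

### 2.4 Designs with linked observations

Many surveys retain respondents for a few waves. In a *rotating panel* of length $r$, with $2\le r\le t$, we know the joint law of $D$ and the covariates and outcomes in every window of $r$ consecutive times. Let $\mathcal I_r$ be the identified set under Assumptions 1–3. Let $\mathcal I_r^+$ be the identified set when unmeasured $V_k$ are added for $k\ge r$.

**Theorem 4.** *Suppose the observed outcomes take finitely many values. Suppose also that, given $D\ge r$ and $(W_1,\dots,W_{r-1})$, the laws of $W_0$ and of $W_r$ almost surely have no atoms. Then $\mathcal I_r$ is a dense subset of $\mathcal I_r^+$.*

Rotation therefore only postpones the problem. Once the covariate history is longer than the window, every later treatment decision is in effect subject to unmeasured confounding.

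More generally, a *design* is a finite collection of random samples, each recording $D$ and a fixed subset of $\{W_0,\dots,W_t,Y_0,\dots,Y_t\}$. Define
$$\mathcal C_j=\{Y_j,W_0,\dots,W_{\min(j+1,t)}\},\qquad j=0,\dots,t.$$

**Theorem 5.** *If each $\mathcal C_j$ is recorded in full by some sample, then $\mu_t$ is identified. Otherwise, let each covariate and outcome range over any finite set of at least two values. For Lebesgue-almost every strictly positive panel, there are arbitrarily close panels with the same propensity scores and the same law for every sample, but different values of $\psi_t$.*

No respondent needs to report two outcomes, but each outcome before the last must be linked to the *next* covariate measurement. Perfect recall of past covariates is not enough. Recall together with one follow-up interview about covariates is enough.

### 2.5 Estimators

We now return to cross-sections and estimate $\psi^\pm$. Let $\mathcal E$ be the space of collections $\eta$ of bounded measurable functions $\eta_j(u,d,w)$ that vanish for $d<j$ and satisfy
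$$\sum_{d=1}^{t+1} f_u(d)\,\eta_j(u,d,w)=c_j(u),\qquad \sum_{j=0}^t c_j(u)=0\tag{3}$$
for some constants $c_j(u)$ and all $j,u,w$. The constraints are easy to impose. The constants $c_j(u)$ for $j\ge1$ and the functions with $\max(j,1)\le d\le t$ may be chosen freely, and (3) then determines the rest. Define
$$\rho_j^+(\eta)=\max_{u\in\mathcal U}\{\omega_j(u,D)Y_j-\eta_j(u,D,W_j)\},\qquad R^+(\eta)=\sum_{j=0}^t\mathbb E[\rho_j^+(\eta)].$$
Define $\rho_j^-$ and $R^-$ in the same way with a minimum.

**Theorem 6.** *$\psi^+=\inf_{\eta\in\mathcal E}R^+(\eta)$ and $\psi^-=\sup_{\eta\in\mathcal E}R^-(\eta)$.*

Each $\rho_j^\pm$ uses a single wave, and $R^+$ and $-R^-$ are convex. We split each wave in half and obtain $\hat\eta^\pm\in\mathcal E$ from the training halves, using any learner. From the evaluation halves, of sizes $n_j$, we compute
$$\hat\psi^\pm=\sum_{j=0}^tP_{n_j}\rho_j^\pm(\hat\eta^\pm),\qquad \hat V^\pm=\sum_{j=0}^t\frac{(\hat\sigma_j^\pm)^2}{n_j},$$
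where $P_{n_j}$ is the sample average and $(\hat\sigma_j^\pm)^2$ is the sample variance of $\rho_j^\pm(\hat\eta^\pm)$.

### 2.6 Asymptotic results

Suppose the waves are independent, and let $n=\min_jn_j\to\infty$. Let $V^\pm$ be the variance of $\hat\psi^\pm$ given the training data.

**Theorem 7.** *Assume the following conditions:*

- *(C1) $\mathbb E[Y_j^4]<\infty$ for all $j$, and $\|\hat\eta^\pm\|_\infty=o_p(n^{1/6})$.*
- *(C2) $P(nV^\pm>c)\to1$ for some $c>0$.*

*Then the interval*
$$\Big[\hat\psi^--1.96\sqrt{\hat V^-},\ \hat\psi^++1.96\sqrt{\hat V^+}\Big]$$
*contains $[\psi^-,\psi^+]$ with probability at least $0.95-o(1)$. Moreover, there is a learner with $\|\hat\eta^\pm\|_\infty\le\log n$ for which both endpoints of this interval converge in probability to $\psi^\pm$, whenever the fourth moments are finite.*

A poor learner widens the interval but does not invalidate it. No smoothness, Donsker, or convergence rate condition is needed for coverage.

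## 3 Numerical example

Let $t=1$. Suppose that in each wave $D$, $W_j$ and $Y_j$ are mutually independent, with $P(D=2)=1/2$, $W_j$ uniform on $\{-1,1\}$, and $Y_j$ standard normal. The groups look identical in both waves, and the usual adjusted and unadjusted DID estimands are zero.

Take $l=1/2-\delta$ and $h=1/2+\delta$. Consider a panel in which $W_0$ and $W_1$ are independent and $\pi_1=1/2+\delta W_0W_1$. Units whose covariate changes make up a fraction $l$ of stayers. Give these stayers the lowest values of $Y_0$ and the highest values of $Y_1$. Since $W_0W_1$ is independent of each $W_j$, this panel can be completed to match both waves. Under exact conditional parallel trends,
$$\mu_1=\frac{2\delta\,\varphi(\Phi^{-1}(l))}{lh},$$
where $\varphi$ and $\Phi$ are the standard normal density and distribution function. This is $\psi^+$ in Theorem 2, and reversing the tails gives $\psi^-=-\psi^+$. Table 1 evaluates the formula. Even when the propensity score is known to lie between 0.4 and 0.6, the effect among those who leave the regime can be 0.64 standard deviations in either direction.

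| Limits $(l,h)$ | Bounds on $\mu_1$ | Bounds on $\mathbb E[Y_1-Y_1^*\mid D=1]$ |
|---|---|---|
| (0.45, 0.55) | ±0.16 | ±0.32 |
| (0.40, 0.60) | ±0.32 | ±0.64 |
| (0.25, 0.75) | ±0.85 | ±1.69 |
| (0.10, 0.90) | ±1.56 | ±3.12 |
| (0.01, 0.99) | ±2.64 | ±5.28 |

*Table 1: Sharp population bounds in the example, in standard deviations of the outcome.*

## 4 Discussion

This paper characterized what repeated cross-sections identify when parallel trends conditions on a covariate history. With continuous covariates, the identified set is the same as under unmeasured confounding, so point estimators for panel data have no general cross-sectional counterpart. The overlap limits cannot be verified from the waves, and should be varied as sensitivity parameters.

These findings do not affect the minimum wage analysis of Illenberger et al. (2024), which aggregates survey responses into a panel of states. They do apply to person-level analyses in which parallel trends requires histories of variables such as income or employment. In that case, point identification requires a design satisfying Theorem 5 or further assumptions, for example on how trends depend on the history.

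Some limitations remain. The bounds of Theorems 1 and 2 stay valid when potential outcomes have a known range, but need not be sharp. Theorem 3(b) settles the binary case only with unspecified overlap limits. The linear program has $2^t$ types, and we have not optimized the constant in Theorem 1(c). Finally, we make no claim that the estimators in Section 2.5 are efficient.

## References

Abadie, A. (2005). Semiparametric difference-in-differences estimators. *Review of Economic Studies* 72, 1–19.

Bonvini, M., Kennedy, E., Ventura, V. and Wasserman, L. (2022). Sensitivity analysis for marginal structural models. arXiv:2210.04681.

Caetano, C. and Callaway, B. (2024). Difference-in-differences when parallel trends holds conditional on covariates. arXiv:2406.15288.

Callaway, B. and Sant'Anna, P. (2021). Difference-in-differences with multiple time periods. *Journal of Econometrics* 225, 200–230.

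Cross, P. and Manski, C. (2002). Regressions, short and long. *Econometrica* 70, 357–368.

Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *Journal of the American Statistical Association* 118, 2645–2657.

Dorn, J., Guo, K. and Kallus, N. (2021). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. arXiv:2112.11449.

Dukes, O., Shahn, Z., Robins, J. and Rotnitzky, A. (2026). Difference-in-differences for heterogeneous effects of general treatment strategies accounting for time-varying covariates. arXiv:2610.22113.

Fan, Y., Sherman, R. and Shum, M. (2014). Identifying treatment effects under data combination. *Econometrica* 82, 811–822.

Grinberg, V. and Sevast'yanov, S. (1980). Value of the Steinitz constant. *Functional Analysis and Its Applications* 14, 125–126.

Gutmann, S., Kemperman, J., Reeds, J. and Shepp, L. (1991). Existence of probability measures with given marginals. *Annals of Probability* 19, 1781–1797.

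Hong, S.-H. (2013). Measuring the effect of Napster on recorded music sales. *Journal of Applied Econometrics* 28, 297–324.

Illenberger, N., Díaz, I. and Renson, A. (2024). Efficient estimation of longitudinal treatment effects using difference-in-differences and machine learning. arXiv:2406.16234.

Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Karim, S. and Webb, M. (2024). Good controls gone bad: difference-in-differences with covariates. arXiv:2412.14447.

Manski, C. (1990). Nonparametric bounds on treatment effects. *American Economic Review* 80, 319–323.

Masten, M. and Poirier, A. (2018). Identification of treatment effects under conditional partial independence. *Econometrica* 86, 317–351.

Renson, A., Hudgens, M., Keil, A., Zivich, P. and Aiello, A. (2023). Identifying and estimating effects of sustained interventions under parallel trends assumptions. *Biometrics* 79, 2998–3009.

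Sant'Anna, P. and Xu, Q. (2023). Difference-in-differences with compositional changes. arXiv:2304.13925.

Sant'Anna, P. and Zhao, J. (2020). Doubly robust difference-in-differences estimators. *Journal of Econometrics* 219, 101–122.

Shahn, Z. et al. (2022). Structural nested mean models under parallel trends assumptions. arXiv:2204.10291.

Shannon, C. (1949). Communication theory of secrecy systems. *Bell System Technical Journal* 28, 656–715.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8, 171–176.

Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *Journal of the American Statistical Association* 101, 1619–1637.

## A Proof of Lemma 1

We use the Steinitz lemma in the form of Grinberg and Sevast'yanov (1980). In an $m$-dimensional normed space, finitely many vectors of norm at most $\beta$ that sum to zero can be ordered so that every partial sum has norm at most $m\beta$.

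Assume $N\ge2$, and set $\beta=1/(2N^2)$. Partition a large cube into small dyadic cubes, and add its complement as one more cell. By the bound on atoms, we can obtain cells $B_1,\dots,B_K$ with $\lambda_i(B_a)<\beta$ for all $i,a$.

Regard $(\lambda_i(B_a))_{i\le N}$ as a vector in $\mathbb R^N$ modulo constants, with norm $\max_ix_i-\min_ix_i$. This space has dimension $N-1$. The vectors have norm below $\beta$ and sum to zero. Order the cells as in the Steinitz lemma, and put
$$J_{ia}=\Big(\sum_{a'<a}\lambda_i(B_{a'}),\ \sum_{a'\le a}\lambda_i(B_{a'})\Big].$$
The left endpoints of $J_{ia}$ and $J_{i'a}$ differ by at most $(N-1)\beta$, and each interval has length below $\beta$. Hence
$$s\in J_{ia},\ s'\in J_{i'a}\quad\Longrightarrow\quad|s-s'|<N\beta=\frac1{2N}.\tag{4}$$
Construct cells $B'_{a'}$ and intervals $J'_{ia'}$ for the $\nu_i$ in the same way.

To define $\gamma_i$, draw $S$ uniformly on $(0,1]$. Choose $(a,a')$ with $S\in J_{ia}$ and $S+i/N\in J'_{ia'}$ modulo 1. Then draw independently from $\lambda_i(\cdot\mid B_a)$ and $\nu_i(\cdot\mid B'_{a'})$. The marginals are $\lambda_i$ and $\nu_i$.

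Suppose $\gamma_i$ and $\gamma_{i'}$ both charge $B_a\times B'_{a'}$. Applying (4) in each coordinate shows that $(i-i')/N$ is at distance less than $1/N$ from an integer, so $i=i'$. Define $\kappa$ on each cell as the unique index charging it, and arbitrarily on the remaining cells. ∎

There are countably many such partitions and orderings. By taking the first that works, the construction is measurable when the measures depend measurably on a parameter.

## B Proof of Theorem 1

**Step 0: potential outcomes.** The following applies equally to enlarged covariates. Put $L_k=I(D>k)/g_k(\pi)$. Conditioning on $\bar W_k$ and using Assumption 2 gives $\mathbb E[L_k\Delta Y_s^*]=\mathbb E[L_{k-1}\Delta Y_s^*]$ for $k\le s$. Thus $\mathbb E[\Delta Y_s^*]=\mathbb E[L_s\Delta Y_s]$, and summing proves (1).

Conversely, given a panel satisfying Assumption 3, define
$$Q^{s,s}=\mathbb E[\Delta Y_s\mid\bar W_s,D>s],\qquad Q^{s,k}=\mathbb E[Q^{s,k+1}\mid\bar W_k,D>k]\quad(k<s).$$
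Set $Y_s^*=Y_s$ for $s<D$, and $Y_s^*=Y_{s-1}^*+Q^{s,D}$ for $s\ge D$. Overlap ensures integrability. By backward induction on $k$, the mean of $\Delta Y_s^*$ given $\bar W_k$ is $Q^{s,k}$ both on $\{D>k\}$ and on $\{D=k\}$. Assumptions 1 and 2 follow.

**Step 1: every point of $\mathcal I^+$ is the value of a feasible allocation.** Take a compatible panel with enlarged histories $Z_k=(\bar W_k,\bar V_k)$ and propensity scores $\pi_k(Z_k)$. Choose versions lying in $[l_k,h_k]$ everywhere.

Define a complete history $\tilde Z$ as follows. Keep the unit's covariates through time $\min(D,t)$. Generate each later pair $(\tilde W_k,\tilde V_k)$ with fresh randomness, from the conditional law of $(W_k,V_k)$ given $Z_{k-1}$ and $D\ge k$, evaluated at the history generated so far. Factorizing in time order gives
$$P(\tilde Z\in dz,D=d)=P^*(dz)\,f_{\pi(z)}(d),$$
where $P^*$ is the product of the initial law and these covariate transition laws.

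Let $\tau_k(\cdot\mid z)$ be the distribution on $\{l_k,h_k\}$ with mean $\pi_k(z)$, and let $\tau=\prod_k\tau_k$. Since $f_u(d)$ is affine in each $u_k$,
$$\sum_u\tau(u\mid z)f_u(d)=f_{\pi(z)}(d).$$
Given all variables constructed so far, draw $U=u$ with probability $\tau(u\mid\tilde Z)f_u(D)/f_{\pi(\tilde Z)}(D)$. Then $(\tilde Z,U,D)$ has law $P^*(dz)\tau(u\mid z)f_u(d)$. Hence $D$ is independent of $\tilde Z$ given $U$, with distribution $f_U$. Since $W_j=\tilde W_j$ on $\{D\ge j\}$, the allocation $q_j=P(U=\cdot\mid D,W_j,Y_j)$ satisfies (2).

Given the earlier variables, the coordinates of $U$ are independent. For $k<D$, the coordinate $U_k$ has probabilities $\tau_k(u_k\mid\tilde Z)u_k/\pi_k$, so $1/U_k$ has conditional mean $1/\pi_k$. Therefore $I(D>k)/g_k(U)$ has conditional mean $I(D>k)/g_k(\pi)$. By (1), $v(q)=\psi_t$.

**Step 2: every feasible value lies in $\mathcal I^+$.** Fix a feasible $q$ and any couplings $\gamma_u$ of $(m_{0,u},m_{1,u})$. Draw $U\sim p$. Given $U=u$, independently draw
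$$(\tilde W_0,\tilde W_1)\sim\gamma_u,\qquad \tilde W_j\sim m_{j,u}\ \ (j\ge2),\qquad D\sim f_u.$$
If $D\ge j$, set $W_j=\tilde W_j$ and draw $Y_j$ from $P_j^q(\cdot\mid U,D,W_j)$. If $D<j$, draw $(W_j,Y_j)$ from $P_j(\cdot\mid D)$.

By (2), $D$ has the observed distribution, and $(U,D,W_j,Y_j)$ agrees with $P_j^q$ on $\{D\ge j\}$. The panel is therefore compatible. Also,
$$P(D>k\mid\bar W_k,U,D\ge k)=U_k.\tag{5}$$
With $V_0=U$, Assumption 3 holds and (1) equals $v(q)$.

Appendix G shows that the feasible values form a compact interval. The inclusion $\mathcal I\subseteq\mathcal I^+$ follows by taking the $V_k$ constant. This proves (a).

**Step 3: removing the unmeasured variable.** For $j=0,1$, equation (2) shows that $\sum_up(u)m_{j,u}$ is the law of $W_j$. Under (b), these $m_{j,u}$ have no atoms whenever $p(u)>0$. In Step 2, choose the $\gamma_u$ by Lemma 1, so that $U=\kappa(W_0,W_1)$ almost surely. Then (5) gives $\pi_k=U_k$ for the measured history alone. Thus $v(q)\in\mathcal I$, proving (b).

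For (c), apply Lemma 1 to the types with $p(u)>2N^2\alpha$. Their atoms are at most $\alpha/p(u)<1/(2N^2)$. Couple the other types arbitrarily, and let $\kappa$ be any constant type if no type qualifies. Then
$$\delta:=P\{U\ne\kappa(W_0,W_1)\}\le2N^3\alpha.$$
By (5), the propensity score given the measured history is $\pi_k=\mathbb E[U_k\mid\bar W_k,D\ge k]$, which lies in $[l_k,h_k]$. Comparing both $\pi_k$ and $U_k$ with the $k$th coordinate of $\kappa$ gives
$$\mathbb E[I(D\ge k)|\pi_k-U_k|]\le2\delta.$$
On $\{D>k\}$ we have $|1/g_k(\pi)-1/g_k(U)|\le\epsilon^{-2}\sum_{i\le k}|\pi_i-U_i|$. Hence
$$|\psi_t-v(q)|\le\sum_{k=1}^t2b\,\epsilon^{-2}\,2k\delta\le4b\,t(t+1)8^t\epsilon^{-2}\alpha.\qquad∎$$

## C Proof of Theorem 2

For $t=1$, condition (2) says that $P_j^q(D=2\mid U,W_j)=U$, and that $U$ has the same law in both waves. The first requirement forces
$$P_j^q(U=l\mid W_j)=\frac{h-e_j}{h-l},\qquad P_j^q(U=l\mid W_j,D=2)=s_j.$$
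The second is then automatic, since $\mathbb E[e_j]=P(D=2)$. Feasibility thus fixes the type proportions given $(W_j,D)$. It leaves their dependence on $Y_j$ free, separately in each wave.

Write $1/U=1/h+(1/l-1/h)I(U=l)$. Since $e_js_j(1/l-1/h)=1-e_j/h$,
$$\mathbb E_j^q\left[\frac{I(D=2)Y_j}{U}\right]=\mathbb E\left[Q_j+\left(1-\frac{e_j}h\right)\big\{\mathbb E_j^q[Y_j\mid W_j,D=2,U=l]-Q_j\big\}\right].$$
The inner conditional mean ranges between $T_j^-$ and $T_j^+$, and allocating the corresponding tail to type $l$ attains each extreme. The value $v(q)$ is $\mathbb E[Y_0]$ plus this expression for $j=1$ minus the expression for $j=0$. This proves (a).

The four laws in (b) are the $m_{j,u}$, for every feasible $q$. Lemma 1 with $N=2$ therefore applies in Step 3 of Appendix B.

Under (c), $m_{0,u}=m_{1,u}$. Partition the covariate space into countably many cubes of diameter at most $\varepsilon$. Apply Lemma 1 within each cube to the conditional laws of the types that charge it, and mix over cubes with weights given by $m_{0,u}$. The resulting couplings reveal $U$ and keep $W_0$ and $W_1$ in the same cube. Step 3 again applies. ∎

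## D Proof of Theorem 3

For each $k\le t$ with $P(D=k)>0$, define
$$m_{j,k}=\begin{cases}\text{law of }W_j\text{ given }D=k,&j\le k,\\ \text{law of }W_j\text{ given }D=t+1,&j>k.\end{cases}$$
Some compatible panel satisfies overlap. By (2) for that panel, each $m_{j,k}$ has bounded density with respect to the law of $W_j$ among stayers. Choose kernels $K_{j,k}(dy\mid w)$ with bounded density with respect to $P_j(dy\mid w,D=t+1)$.

We construct a panel with classes $C$. Class $k\le t$ has probability $P(D=k)/(1-\delta)$. Its members have $D=k$ with probability $1-\delta$, and are stayers otherwise. The remaining class, $t+1$, consists of stayers only.

In class $k$, draw $\tilde W_j\sim m_{j,k}$ independently of $D$, and set $W_j=\tilde W_j$ for $j\le D$. Stayers in this class draw $Y_j$ from $K_{j,k}$. The other members draw $Y_j$ from $P_j(\cdot\mid W_j,D=k)$ when $j\le k$, and $(W_j,Y_j)$ from $P_j(\cdot\mid D=k)$ when $j>k$.

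For small $\delta$, the bounded densities imply
$$\sum_{k\le t}\delta P(C=k)\,m_{j,k}(dw)K_{j,k}(dy\mid w)\le\tfrac12P_j(D=t+1,dw,dy).$$
Give class $t+1$ the normalized difference between $P_j(D=t+1,\cdot)$ and the left side. All waves are then matched. Couple $(W_0,W_1)$ within classes by Lemma 1, so that $C$ is a function of this pair, and make all other draws conditionally independent. Then $\pi_k=\delta$ in class $k$ and $\pi_k=1$ in the other classes, so overlap holds.

Write $y_{j,k}=\mathbb E[Y_j\mid C=k,D=t+1]$. Evaluating (1) within classes gives
$$\psi_t=\mathbb E[Y_tI(D=t+1)]+\sum_{k\le t}P(D=k)\big\{\mathbb E[Y_{k-1}\mid D=k]+y_{t,k}-y_{k-1,k}\big\}.$$

For (a), take $K_{j,k}=P_j(\cdot\mid w,D=t+1)$ for $j<t$. Let $K_{t,k}$ be a mixture of the normalized upper and lower $\beta$-fractions of $P_t(\cdot\mid w,D=t+1)$. As $\beta\downarrow0$, monotone convergence shows that the two pure choices send every $y_{t,k}$ to $+\infty$ and $-\infty$, respectively. Varying the mixing weight gives all intermediate values of $\psi_t$. Step 0 of Appendix B supplies the potential outcomes.

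For (b), fix $x\in[0,1]$. Take $K_{j,k}=P_j(\cdot\mid w,D=k)$ for $j<k$, and Bernoulli$(x)$ for $j\ge k$. The densities are at most $1/c$. Set $Y_j^*=Y_j$ for $j<D$, and let the $Y_j^*$ for $j\ge D$ be independent Bernoulli$(x)$ variables. Given $C$, the sequence $(\tilde W_j,Y_j^*)_{j\le t}$ is independent of $D$. Since $C$ is a function of $\bar W_1$, Assumption 2 holds, and
$$\mu_t=P(Y_t=1,D=t+1)+xP(D\le t).$$
Consistency excludes all other values. ∎

## E Proof of Theorem 4

The inclusion is immediate. Take an enlarged panel with value $v\in\mathcal I_r^+$. We leave its law on $\{D<r\}$ unchanged and work conditionally on $D\ge r$.

Apply Step 1 of Appendix B starting at time $r$. This gives $U=(U_r,\dots,U_t)$ and a complete history $\tilde W$ that agrees with $W$ through time $D$. Given $U$, the variable $D$ is independent of $\tilde W$ and has distribution $f_U$, with products starting at $r$. The terms with $k\ge r$ in the first expression in (1) equal the unconditional expectations
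$$\mathbb E\left[\frac{I(D>k)\,\Delta Y_k}{g_{r-1}(\pi)\,U_r\cdots U_k}\right].\tag{6}$$

Given $(\tilde W,U)$, draw independently for each $d\ge r$ a record $O^d$ from the law of $(\bar W_t,\bar Y_t)$ given $(\tilde W,U,D=d)$. If $f_U(d)=0$, use any record agreeing with $\tilde W$ through time $d$. Drawing $D\sim f_U$ independently and reporting $O^D$ reproduces the panel. Let $\Xi_j$ consist of $\tilde W_j$ and the time-$j$ entries of all the records.

Put $M=(W_1,\dots,W_{r-1})$. Let $G$ be a finite-valued function of $\bar W_{r-1}$ within $\delta$ of the bounded variable $1/g_{r-1}(\pi)$. Let $\Lambda$ consist of $U$, $G$, and all outcomes in $\Xi_1,\dots,\Xi_{r-1}$. Then $\Lambda$ takes finitely many values, and $(M,\Lambda)$ determines $\Xi_1,\dots,\Xi_{r-1}$.

Because $\Lambda$ is finite-valued, the laws of $W_0$ and $W_r$ given $(M,\Lambda)$ have no atoms. Apply Lemma 1 measurably in $M$, with the values of $\Lambda$ as indices. This recouples $W_0$ and $W_r$ so that $\Lambda$ is a function of $(W_0,M,W_r)$. Draw the rest of $\Xi_0$ from its original law given $(M,\Lambda,W_0)$. Draw the rest of $(\Xi_r,\dots,\Xi_t)$ from its original law given $(M,\Lambda,W_r)$. Finally, draw $D\sim f_U$ and report $O^D$.

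The laws of $(D,\Lambda,\Xi_0,\dots,\Xi_{r-1})$ and $(D,\Lambda,\Xi_1,\dots,\Xi_t)$ are unchanged. Hence every observed window is unchanged, as are the propensity scores and the terms of (1) for $k<r$. Since $U$ is now a function of $\bar W_r$, the measured propensity scores are $\pi_k=U_k$ for $k\ge r$. Assumption 3 holds, and the later terms of (1) again have the form (6).

If $1/g_{r-1}(\pi)$ is replaced by $G$, the integrand in (6) depends only on $(D,\Lambda,\Xi_{k-1},\Xi_k)$. Its law is unchanged because $k-1\ge1$. The replacement costs $O(\delta)$ in each panel, since outcomes and weights are bounded. The new panel therefore has $\psi_t=v+O(\delta)$, and $\delta$ is arbitrary. ∎

## F Proof of Theorem 5

Put $k=\min(j+1,t)$. The weight $\omega_j(\pi,D)$ is a function of $(D,\bar W_k)$ that is determined by the law of these variables. A sample recording $\mathcal C_j$ thus identifies the $j$th term of the second expression in (1). This proves sufficiency.

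Suppose no sample records all of $\mathcal C_j$. For each variable, let $\chi$ equal $1$ and $-1$ at two of its values and $0$ elsewhere. Perturb the panel's probability mass function by a small multiple $x$ of
$$\Gamma(d,\bar w_t,\bar y_t)=I(d=t+1)\,\chi(y_j)\prod_{i=0}^k\chi(w_i).$$
Summing $\Gamma$ over any one variable in $\mathcal C_j$ gives zero. The perturbation therefore preserves the law of every sample. It also preserves the law of $(D,\bar W_t)$, and hence all propensity scores.

Only the $j$th term of (1) changes. The change is a nonzero constant times
$$x\sum_{\bar w_k}\omega_j(\pi(\bar w_k),t+1)\prod_{i=0}^k\chi(w_i).$$
The sum is a rational function of the panel's probabilities. At any strictly positive panel with $\pi_i=1/2$ for $i<k$ and $1/\pi_k=2+\frac12\prod_{i\le k}\chi(w_i)$, it equals $\pm2^{2k-1}$. A rational function that is not identically zero vanishes only on a Lebesgue-null set. ∎

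## G Proof of Theorem 6

We first show that $q$ is feasible if and only if
$$\langle q,\eta\rangle:=\sum_j\mathbb E_j^q[\eta_j(U,D,W_j)]=0\quad\text{for all }\eta\in\mathcal E.\tag{7}$$
If (2) holds, then $\langle q,\eta\rangle=\sum_up(u)\sum_jc_j(u)=0$.

Conversely, assume (7), and define
$$M_{j,u}(B)=P_j^q(U=u,D=t+1,W_j\in B)/f_u(t+1).$$
For $\max(j,1)\le d\le t$, apply (7) to the element of $\mathcal E$ whose only nonzero component is
$$\eta_j=I(U=u,W_j\in B)\left\{I(D=d)-\frac{f_u(d)}{f_u(t+1)}I(D=t+1)\right\}.$$
This gives $P_j^q(U=u,D=d,W_j\in B)=f_u(d)M_{j,u}(B)$. Next, for $j\ge1$, take $\eta_j=-\eta_0=I(U=u,D=t+1)$. This shows that the total mass $p(u)$ of $M_{j,u}$ does not depend on $j$. Wave 0 gives $\sum_up(u)=1$, and (2) follows.

The set of all allocations is convex and weak-* compact in $\prod_jL^\infty(P_j)^N$. The maps $q\mapsto v(q)$ and $q\mapsto\langle q,\eta\rangle$ are linear and weak-* continuous. By (7), the feasible set is convex and compact, and it is nonempty by Step 1 of Appendix B. Its image under $v$ is therefore the compact interval $[\psi^-,\psi^+]$.

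The minimax theorem of Sion (1958) allows the supremum and infimum to be exchanged for a separately continuous, concave-convex function on a product of convex sets, one of which is compact. Since $\mathcal E$ is a vector space,
$$\psi^+=\sup_q\inf_{\eta\in\mathcal E}\{v(q)-\langle q,\eta\rangle\}=\inf_{\eta\in\mathcal E}\sup_q\{v(q)-\langle q,\eta\rangle\}=\inf_{\eta\in\mathcal E}R^+(\eta),$$
where $q$ ranges over all allocations. The last equality follows by assigning each respondent to a maximizing type. The argument for $\psi^-$ is symmetric. ∎

## H Proof of Theorem 7

Condition on the training data. Then $\hat\psi^\pm$ is a sum of independent terms with mean $R^\pm(\hat\eta^\pm)$. Put $H=1+\|\hat\eta^\pm\|_\infty$. The weights $\omega_j$ are bounded, so the $m$th absolute moment of $\rho_j^\pm(\hat\eta^\pm)$ is $O(H^m)$ for $m\le4$.

By (C1) and (C2), the Berry–Esseen bound for the standardized sum is $O_p(H^3/\sqrt n)=o_p(1)$. The conditional mean square of $n(\hat V^\pm-V^\pm)$ is $O(H^4/n)=o_p(1)$. Hence
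$$\frac{\hat\psi^\pm-R^\pm(\hat\eta^\pm)}{\sqrt{\hat V^\pm}}\xrightarrow{d}N(0,1).$$
By Theorem 6, $R^-(\hat\eta^-)\le\psi^-$ and $R^+(\hat\eta^+)\ge\psi^+$. A union bound over the two ends gives the coverage claim.

For the last claim, enumerate as $\eta^{(1)}=0,\eta^{(2)},\dots$ the elements of $\mathcal E$ whose free constants are rational and whose free functions are rational-valued step functions on finite dyadic partitions. Such step functions are dense in $L^1$ of any probability measure, and $R^\pm$ is $L^1$-continuous in the free coordinates. Theorem 6 therefore holds with $\mathcal E$ replaced by this sequence.

Let $k_n$ be the largest $k\le\log n$ with $\max_{i\le k}\|\eta^{(i)}\|_\infty\le\log n$, so that $k_n\to\infty$. Among the first $k_n$ elements, choose $\hat\eta^+$ to minimize the training estimate of $R^+$, and $\hat\eta^-$ to maximize that of $R^-$. The largest estimation error over these elements has mean square $O(\log^3n/n)$. Thus $R^\pm(\hat\eta^\pm)\to\psi^\pm$ in probability. Finally, $V^\pm$ and $\hat V^\pm$ are $O_p(\log^2n/n)$, so both endpoints of the confidence interval converge. ∎
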